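# Prevalence and price of locality in the control of linear networks

Claude

*Autonomous unpublished manuscript*

**Optimal feedback generally requires every driver node to measure the whole network. Existing guarantees for local substitutes rely largely on sparsity or spatial decay of the couplings. Here, we show that their signs suffice. We consider linear networks with quadratic cost, nodes of bounded dimension, bounded local inputs, uniformly well-conditioned local cost weights, and centralized optimal cost at most $\Lambda$ per unit disturbance. If the couplings are nonnegative, or their negative part has bounded norm, then a static feedback with at most $L$ links per node on average is within a factor $1+O(L^{-\theta})$ of optimal from every initial state. The bound is uniform over network size, topology, positive weights, and driver placement. The best general exponent $\theta$ has order exactly $\Lambda^{-3}$. For undirected networks of identical driven nodes with bounded node strength and stabilizable modes, we determine the worst-case loss of static linear feedback up to constant factors. Its exponent is given by the complex singularities of a single-node gain, and hypercubes are extremal. Finally, under a diagonal dominance condition, each driver in an $N$-node network can compute a feedback law with the same type of guarantee from $O(L\log N)$ random walks.**

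A controller for a large network is practical only if the communication required per node stays bounded as the network grows. Duan, Nishikawa, and Motter [1] proposed that this is usually achievable. They assigned each node an information neighborhood and measured it by the number $L$ of nodes it contains. In simulations, small $L$ gave nearly optimal control, even for densely connected networks. Their performance guarantee is conditional on certain residuals being small, and their evidence for prevalence is numerical. This leaves two questions. Why should small neighborhoods suffice in such different networks? How much performance does a given $L$ cost?

Much of the rigorous theory measures neighborhoods by radius. Optimal gains decay with distance in spatially invariant systems [2] and in suitable algebras of spatially decaying matrices [3]. Truncated controllers are near-optimal on graphs of subexponential growth [4, 5]. Related results cover exponentially decaying couplings, with rates depending on network size [6], and open-loop control when powers of the system matrix are sparse [7]. However, a bound on the radius says little about communication when a few hops reach every node. Spectral sparsification [8] does count links, and it has been applied to consensus networks [9] and to polynomials of random-walk matrices [10]. Positivity has been used for scalable design when the closed loop is also positive [11], a property that linear-quadratic optimal feedback need not preserve.

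To address the question of *prevalence*, we prove that cooperative networks admit near-optimal local feedback whenever their centralized optimal cost and local data are bounded (Theorem 1). The network can be directed, dense, heterogeneous, and unstable, and it can be driven from a subset of its nodes. Neither the sign condition nor the cost bound can simply be dropped.

To address the question of *price*, we solve the worst-case problem for undirected networks of identical driven nodes with bounded node strength (Theorem 2). The loss follows a power law in $L$ whose exponent is computed from one node. This also shows that the exponent in Theorem 1 has the right order. We then give a decentralized design algorithm for diagonally dominant networks (Theorem 3). All proofs are in the SI Text.

## Locality of Network Feedback

### Definitions and Standing Assumptions

We study the control problem of [1],

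$$
\dot x=Cx+Bu,\qquad x(0)=x_0,\qquad J=\int_0^\infty (x^TQx+u^TRu)\,dt. \tag{1}
$$

There are $N$ nodes, each with at most $n$ state variables and at most $n$ inputs. The matrices $B,Q,R$ are block diagonal by node, and $Q,R$ are positive definite. A node that is not a driver has a zero block in $B$. Indices $i,j$ label nodes, while $a,b$ label scalar coordinates. The notation $\|\cdot\|$ denotes the Euclidean or $L^2$ norm and the induced operator norm.

We assume that $(C,B)$ is stabilizable. The optimal cost is then $x_0^TPx_0$, attained by $u=Kx$, where $P$ is positive definite and

$$
C^TP+PC-PBR^{-1}B^TP+Q=0,\qquad K=-R^{-1}B^TP .
$$

Our standing bounds, with $\beta,\Lambda\ge1$, are

$$
\|B\|,\ \|Q^{\pm1}\|,\ \|R^{\pm1}\|\le\beta,\qquad \|P\|\le\Lambda. \tag{2}
$$

The last bound says that a *centralized* controller can reject any unit disturbance at cost at most $\Lambda$. It is the only requirement on the placement of the drivers.

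The *loss* of a static feedback $u=K'x$ is its relative excess cost from the worst initial state:

$$
\varepsilon(K')=\sup_{x_0\ne0}\frac{J(K',x_0)}{x_0^TPx_0}-1 .
$$

It is finite exactly when $K'$ is stabilizing.

We call $K'$ *$L$-local* if each node $i$ has a neighborhood $\mathcal N_i$ of at most $L$ other nodes such that an off-diagonal block $K'_{ij}$ is nonzero only when $j\in\mathcal N_i$ or $i\in\mathcal N_j$. The communication network then has at most $LN$ links. We call $K'$ *strictly $L$-local* if both inclusions are required, so that every node has at most $L$ links. The neighborhoods are part of the design and need not be balls in the information metric of [1].

### Locality of Cooperative Networks

Let $C^-$ collect the inhibitory interactions: $C^-_{ab}=\max(-C_{ab},0)$ for $a\ne b$, and $C^-_{aa}=0$. For $\mu\ge0$, consider two alternative conditions.

**(C) Cooperativity up to $\mu$:** $\|C^-\|\le\mu$.

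**(D) Diagonal dominance up to $\mu$:** for every $a$,

$$
C_{aa}+\sum_{b\ne a}|C_{ab}|\le\mu,\qquad C_{aa}+\sum_{b\ne a}|C_{ba}|\le\mu .
$$

Condition (C) holds with $\mu=0$ for Laplacian or adjacency coupling on any directed network with nonnegative weights. It still holds, with a larger $\mu$, after arbitrary bounded node dynamics are added. Condition (D) covers undirected diffusion of any strength, as well as couplings of any sign with bounded absolute row and column sums.

**Theorem 1.** *Assume Eq. 2. There are constants $c$ and $L_0$, depending only on $n,\beta,\Lambda,\mu$, such that the following holds for all $L\ge L_0$.*

*(a) Under (C), there is a stabilizing $L$-local feedback $K'$ with*

$$
\varepsilon(K')\le cL^{-\theta},\qquad \theta=\frac1{100\,n^{1/4}\beta^2\Lambda v^2}, \tag{3}
$$

*where $v=\mu+\Lambda(\beta^3+2\beta\mu^2)$.*

*(b) Under (D), there is a stabilizing strictly $L$-local feedback satisfying Eq. 3 with $v=\mu+1$.*

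Thus a loss $\varepsilon$ requires a number of links per node that is polynomial in $1/\varepsilon$ and independent of $N$. No bound on $\|C\|$ or on the degrees is assumed. For fixed $n,\beta,\mu$, the exponent has order $\Lambda^{-3}$ in (a) and $\Lambda^{-1}$ in (b). Corollary 1 below shows that both orders are optimal.

The proof (SI Text 3) expresses $P$ through the inverse of a well-conditioned operator on trajectories and approximates that inverse by a polynomial. This device comes from [12] and was used for network control in [4], where the degree of the polynomial bounds a number of hops. Here, positivity lets the degree bound a different quantity: the norm of the approximate gain after all its entries are replaced by their absolute values. A matrix for which this quantity is moderate can be sparsified by a strengthening [14] of the Kadison–Singer theorem [13]. Splittings of an operator into such a part and a small remainder were studied in Banach space theory by Pisier [15].

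The conclusion can fail badly without the sign condition or the cost bound (SI Text 4).

**Proposition 1.** *Take $N\ge8$ scalar nodes with $B=Q=R=I$ and $C=S/\sqrt N$, where $S$ is a symmetric Hadamard matrix or the all-ones matrix. In the first case $\|P\|\le1+\sqrt2$, and in the second $C^-=0$. In both, every $L$-local feedback with $L\le N/8$ has loss at least $1/30$.*

## Price of Locality

### Exact Law for Networks of Identical Nodes

Consider identical nodes coupled through the Laplacian $\mathcal L$ of an undirected network with nonnegative weights:

$$
\dot x_i=Fx_i-\sum_j\mathcal L_{ij}Hx_j+B_0u_i. \tag{4}
$$

Every node has the same positive definite cost weights $Q_0,R_0$. The matrices $F$ and $H$ can have any signs. Fix a bound $w>0$ on the node strengths $\mathcal L_{ii}$, and assume that $(F-\lambda H,B_0)$ is stabilizable for all $\lambda\in[0,2w]$. The *price of locality* is

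$$
\mathcal E(L)=\sup_{\text{networks}}\ \inf_{K'\ L\text{-local}}\varepsilon(K'),
$$

where the supremum covers all such networks, of all sizes.

As in master stability analysis [16], the centralized problem decouples into Laplacian modes. For $z\in[-1,1]$, let $\kappa(z)$ be the optimal gain of a single node with system matrix $F-w(1-z)H$. The locality constraint does not decouple, but its price turns out to be determined by $\kappa$. Define

$$
\Phi(L)=\inf_g\Big\{\max_{-1\le z\le1}\|\kappa(z)-g(z)\|+L^{-1/2}\sum_{r\ge1}\|g_r\|\Big\},
$$

where $g(z)=\sum_rg_rz^r$ ranges over real matrix polynomials. For $0<\vartheta\le1$, define the lens

$$
\Omega_\vartheta=\Big\{z\in\mathbb C:\ |z|<1,\ \ \Big|\arg\frac{1+z}{1-z}\Big|<\frac{\pi\vartheta}2\Big\}.
$$

These lenses grow from the interval $(-1,1)$ to the unit disk. Let $\theta_*\in(0,1]$ be the largest $\vartheta$ for which $\kappa$ extends holomorphically to $\Omega_\vartheta$.

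**Theorem 2.** *In this setting, suppose that $\kappa$ is not constant.*

*(a) There is a constant $c$, depending only on the node data and $w$, such that for all sufficiently large $L$,*

$$
c^{-1}\Phi(L)^2\le\mathcal E(L)\le c\,\Phi(L)^2 .
$$

*Strictly $L$-local feedback achieves the upper bound. The lower bound holds on every $d$-dimensional hypercube with edge weights $w/d$, once $d$ is large enough in terms of $L$.*

*(b) As $L\to\infty$,*

$$
\mathcal E(L)=L^{-\theta_*+o(1)} .
$$

If $\kappa$ is constant, the optimal feedback needs no links. Otherwise, $\varepsilon^{-1/\theta_*+o(1)}$ links per node are necessary and sufficient to guarantee loss $\varepsilon$ on all networks in the class (SI Texts 5 and 6).

Deleting small entries of $K$ cannot achieve this. On hypercubes of growing dimension, truncating $K$ to $L$ links at each node leaves a loss bounded below by a constant independent of $L$ (SI Text 5). Our construction instead increases the gains on the retained links to compensate for the omitted ones.

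### Applications to Specific Node Dynamics

*Growth with diffusion.* Let $\dot x=\alpha x-\mathcal Lx+u$ with $\alpha>0$ and unit costs, a linear model of an outbreak spreading by migration. With $\lambda=w(1-z)$, the modal gain is $\kappa=\lambda-\alpha-\sqrt{(\lambda-\alpha)^2+1}$. Its only finite singularities are the branch points $\lambda=\alpha\pm\mathrm i$, so

$$
\theta_*=\min\Big\{1,\ \frac2\pi\Big|\arg\frac{\alpha+\mathrm i}{2w-\alpha-\mathrm i}\Big|\Big\}.
$$

There is a transition at $2\alpha w=\alpha^2+1$. For weaker coupling the exponent is $1$. For stronger coupling it is smaller, and it tends to $(2/\pi)\arctan(1/\alpha)$ as $w\to\infty$.

*Power grids.* Consider the linearized swing equation $\ddot\delta+\zeta\dot\delta+\mathcal L\delta=u$ for identical generators, with unit costs. The modal gains on angle and frequency are $-p$ and $\zeta-\sqrt{\zeta^2+1+2p}$, where $p=(\lambda+\sqrt{\lambda^2+1})^{-1}$. For $\operatorname{Re}\lambda>0$, the function $p$ is holomorphic and has positive real part. Hence $\theta_*=1$ for every $w$ and every damping $\zeta\ge0$.

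*Indirect actuation.* Small exponents arise when a variable is steered both by a weak actuator at its own node and by strong actuators at adjacent nodes. Applying Theorem 2 to such a system gives the following (SI Text 7).

**Corollary 1.** *Let $n=3$, $\beta=1$, and $\Lambda\ge4$. For $\mu=0$, Theorem 1(a) is false with any exponent larger than $82\Lambda^{-3}$. For $\mu=2$, Theorem 1(b) is false with any exponent larger than $6\Lambda^{-1}$.*

## Control Design by Random Walks

Theorem 1 is an existence result. Under (D), an extra logarithmic factor in the neighborhood size allows each driver to design its own law, without solving a Riccati equation. The method adapts the Ulam–von Neumann scheme for matrix inversion [17].

**Theorem 3.** *Assume Eq. 2 and (D), and let $w$ bound the absolute off-diagonal row and column sums of $C$. Let $\theta$ be as in Theorem 1(b), and set $s=\lceil4L\ln(2nN^2)\rceil$. For $L\ge L_0$, Algorithm 1 returns a feedback in which each driver measures at most $ns$ nodes. With probability at least $1-1/N$, this feedback is stabilizing and has loss at most $cL^{-\theta}$. Each driver runs at most $ns$ independent walks, each with $O((1+w)\log L)$ expected steps. The constants $c,L_0$ depend only on $n,\beta,\Lambda,\mu$.*

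A step is one random draw using the data of the node currently visited, including its rows and columns of $C$. The only global information needed is $N$ and the bounds $n,\beta,\Lambda,\mu$.

## Discussion

Theorem 1 offers an explanation for the prevalence reported in [1] that does not depend on how a network was generated. For cooperative linear dynamics with bounded local data, affordable centralized control already implies near-optimal local control. Theorem 2 shows that, for identical nodes, the worst-case price is fixed by the node dynamics and the maximum node strength. This price decays as a power of the neighborhood size, so the faster decay known on lattices does not extend to general networks.

The results concern linear dynamics, exact state measurements, and positive definite costs. The lower bounds concern static linear feedback and do not cover controllers with memory or relayed aggregate signals. All links are counted equally, whatever their physical length. Exact exponents for heterogeneous or directed networks remain to be determined.

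## Materials and Methods

The number $\lambda_+$, the polynomial $q(t)=\sum_{r<k}q_rt^r$, and the operators $E$ and $\mathcal W$ are defined in SI Text 3. The rules for walking through an operator are given in SI Text 8.

**Algorithm 1 (Random-Walk Control Design).**

1. Set $k=\lceil(\ln L)/6\rceil$, $Z=\sum_r|q_r|\lambda_+^r$, $\Gamma=\sqrt n\,\beta^2Z$, and $K'=0$.
2. For each scalar input $a$, in parallel, repeat steps 3 and 4 independently $s$ times.
3. Choose $r$ with probability $|q_r|\lambda_+^r/Z$. Starting at $a$, walk through the product $-\operatorname{sgn}(q_r)\,(R^{-1}B^T)E^*\mathcal W^rE$ from left to right.
4. If the walk survives and ends at coordinate $b$ with sign $\varsigma$, add $\varsigma\Gamma/s$ to $K'_{ab}$.

---

# Supplementary Materials

The letter $c$ denotes a constant that may change from line to line. It never depends on $N$ or $L$.

## S1. Loss and Gain Error

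**Lemma 1.** *Assume Eq. 2, and write $\Delta=K'-K$ and $\varepsilon=\varepsilon(K')$.*

*(i) If $\beta^2\|\Delta\|^2\le1/2$, then $K'$ is stabilizing and $\varepsilon\le2\beta^2\|\Delta\|^2$.*

*(ii) If $\varepsilon$ is finite, there is a matrix $X$ with $0\preceq X\preceq\varepsilon P$ and*

$$
\Delta^TR\Delta=-(C+BK')^TX-X(C+BK'). \tag{S1}
$$

*If $\varepsilon\le1$, then $\|\Delta\|^2\le c\,\varepsilon$, where $c$ depends only on $\beta$, $\Lambda$, and a bound for $\|C\|$.*

*Proof.* Completing the square in the Riccati equation gives

$$
(C+BK')^TP+P(C+BK')+Q+K'^TRK'=\Delta^TR\Delta. \tag{S2}
$$

Put $\gamma=\beta^2\|\Delta\|^2$, so that $\Delta^TR\Delta\preceq\gamma Q$. Along the closed loop,

$$
\frac d{dt}x^TPx\le-(1-\gamma)(x^TQx+u^TRu).
$$

For $\gamma\le1/2$, this gives stability and $J\le(1+2\gamma)x_0^TPx_0$, proving (i).

For (ii), the cost matrix $P'$ of $K'$ satisfies Eq. S2 with $P'$ in place of $P$ and zero on the right. Subtracting gives Eq. S1 with $X=P'-P$. Taking norms,

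$$
\|\Delta\|^2\le2\beta\Lambda\varepsilon\,(\|C+BK\|+\beta\|\Delta\|),
$$

which implies the last claim. ∎

## S2. Sparsification of Gain Matrices

We use the following result.

**Theorem (Kyng, Luh, and Song [14, Theorem 1.4]).** *Let $\xi_e$ be finitely many independent, finitely supported real random variables, and let $y_e$ be vectors. Some outcome satisfies*

$$
\Big\|\sum_e(\xi_e-\mathbb E\xi_e)y_ey_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(y_ey_e^T)^2\Big\|^{1/2}.
$$

Let $|S|$ denote the entrywise absolute value of $S$. Set $\|S\|_{\rm r}=\|\,|S|\,\|$, and let $\|S\|_{\rm s}$ be the largest absolute row or column sum. The Schur test gives $\|S\|\le\|S\|_{\rm r}\le\|S\|_{\rm s}$. If $S$ is block diagonal by node, then $\|S\|_{\rm s}\le\sqrt n\|S\|$.

**Lemma 2.** *For every gain matrix $S$ and every $L\ge1$, there is an $L$-local $S'$ with $\|S-S'\|\le32\sqrt{n/L}\,\|S\|_{\rm r}$. There is also a strictly $L$-local $S'$ with $\|S-S'\|\le32\sqrt{n/L}\,\|S\|_{\rm s}$.*

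*Proof.* Scale the relevant norm to $1$, and put $\ell=L/(28n)$. If $\ell<1$, take $S'=0$. Assume now that $\ell\ge1$.

There are strictly positive vectors $p,q$ with $|S|q\le p$ and $|S|^Tp\le q$. In the first case, take a Perron vector on each irreducible component of $\begin{pmatrix}0&|S|\\|S|^T&0\end{pmatrix}$. In the second case, take vectors of ones.

For each nonzero entry $e=(a,b)$, define

$$
y_e=\begin{pmatrix}\sqrt{q_b/p_a}\;\mathbf e_a\\ \operatorname{sgn}(S_{ab})\sqrt{p_a/q_b}\;\mathbf e_b\end{pmatrix}.
$$

Then

$$
Y=\sum_e|S_e|\,y_ey_e^T=\begin{pmatrix}D_1&S\\S^T&D_2\end{pmatrix},
$$

where $D_1,D_2$ are diagonal with entries in $[0,1]$. In particular, $\|Y\|\le2$.

Let $h_e=1/(\ell\|y_e\|^2)$. Obtain $\xi_e$ by rounding $|S_e|$ at random to an adjacent integer multiple of $h_e$, preserving the mean. Then $\operatorname{Var}(\xi_e)\le h_e|S_e|$, so

$$
\sum_e\operatorname{Var}(\xi_e)(y_ey_e^T)^2\preceq Y/\ell .
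$$

Hence some outcome $Y'=\sum_e\xi_ey_ey_e^T$ has $\|Y'-Y\|\le6/\sqrt\ell\le32\sqrt{n/L}$. Let $S'$ be its upper right block.

The diagonal entries of $Y'$ are at most $7$. Assign each nonzero entry of $S'$ to its row or its column, whichever carries the larger coordinate of $y_e$ in absolute value. Assign it to both in case of a tie. Since $\xi_e\ge h_e$, the entry contributes at least $1/(2\ell)$ to the corresponding diagonal entry of $Y'$. Each row or column therefore receives at most $14\ell$ entries, and each node receives at most $28n\ell=L$.

Let $\mathcal N_i$ consist of the other endpoints of the entries assigned to node $i$. Then $S'$ is $L$-local. In the second case every assignment is a tie, so $S'$ is strictly $L$-local. ∎

## S3. Proof of Theorem 1

### Norms on Trajectories

We regard a trajectory as a function of the pair (time, scalar coordinate). For operators on such functions or on vectors, let $\|T\|_{\rm r}$ be the infimum of $\|\widehat T\|$ over all $\widehat T$ such that both $\widehat T+T$ and $\widehat T-T$ preserve nonnegativity. Let $\|T\|_{\rm s}$ be the larger of the $L^1$ and $L^\infty$ operator norms.

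These definitions agree with the previous ones on matrices. Both norms are submultiplicative, invariant under adjoints, and at least $\|T\|$. If $T$ preserves nonnegativity, then $\|T\|_{\rm r}=\|T\|$. We write $\|\cdot\|_*$ for $\|\cdot\|_{\rm r}$ in case (a) and for $\|\cdot\|_{\rm s}$ in case (b).

### Splitting the Dynamics

For a splitting $C=A+V$, define

$$
(Ex_0)(t)=e^{tA}x_0,\qquad(\mathcal Gf)(t)=\int_0^te^{\tau A}f(t-\tau)\,d\tau .
$$

We claim that the splitting can be chosen so that

$$
\|V\|_*\le v,\qquad\|E\|_*^2\le2\beta\Lambda,\qquad\|\mathcal G\|_*^2\le2. \tag{S3}
$$

In case (b), take $V=(\mu+1)I$. By (D), the logarithmic norms of $A$ in $\ell^1$ and $\ell^\infty$ are at most $-1$. Thus $\|e^{tA}\|_{\rm s}\le e^{-t}$, which gives $\|E\|_{\rm s},\|\mathcal G\|_{\rm s}\le1$.

In case (a), take

$$
\sigma=\Lambda(\beta^3+2\beta\mu^2),\qquad V=\sigma I-C^-,\qquad A=C+C^--\sigma I.
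$$

Then $\|V\|_{\rm r}\le\sigma+\mu=v$. The off-diagonal entries of $A$ are nonnegative, so $E$ and $\mathcal G$ preserve nonnegativity. It therefore suffices to bound their ordinary norms. We have $PBR^{-1}B^TP\preceq\beta^3\Lambda P$ and

$$
2y^TPC^-y\le\frac{\|y\|^2}{2\beta}+2\beta\mu^2\|Py\|^2\le\tfrac12y^TQy+2\beta\mu^2\Lambda\,y^TPy .
$$

The Riccati equation now gives $A^TP+PA\preceq-Q/2-\sigma P$. For $y=Ex_0+\mathcal Gf$, it follows that

$$
\frac d{dt}y^TPy\le-\frac{\|y(t)\|^2}{2\beta}-\sigma y^TPy+2y^TPf\le-\frac{\|y(t)\|^2}{2\beta}+\frac\Lambda\sigma\|f(t)\|^2 .
$$

Integration yields $\|y\|^2\le2\beta\Lambda(\|x_0\|^2+\|f\|^2/\sigma)$. Since $\sigma\ge\beta\Lambda$, this proves Eq. S3.

### A Formula for the Optimal Cost

A square-integrable pair $(x,u)$ solves Eq. 1 exactly when $x-\mathcal G(Vx+Bu)=Ex_0$. Define $T$ by

$$
T(Q^{1/2}x,R^{1/2}u)=x-\mathcal G(Vx+Bu),
$$

and set

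$$
\mathcal W=TT^*=(I-\mathcal GV)Q^{-1}(I-\mathcal GV)^*+\mathcal GBR^{-1}B^T\mathcal G^*. \tag{S4}
$$

Since $v\ge1$, Eq. S3 gives

$$
\|\mathcal W\|_*\le9v^2\sqrt n\,\beta+2\sqrt n\,\beta^3\le\lambda_+:=11\sqrt n\,\beta^3v^2 .
$$

To bound $\mathcal W$ from below, we construct a right inverse of $T$. Given $f\in L^2$, solve

$$
\dot y=(C+BK)y+Vf,\qquad y(0)=0,
$$

and put $u=Ky$ and $x=f+y$. Then $\dot y=Ay+Vx+Bu$, so $x-\mathcal G(Vx+Bu)=f$. By Eq. S2 with $K'=K$, the cost $J_y$ of the pair $(y,u)$ satisfies

$$
J_y=2\int_0^\infty y^TPVf\,dt\le2\Lambda v\sqrt{\beta J_y}\,\|f\| .
$$

Hence $f$ has a preimage under $T$ of norm at most $\sqrt\beta\|f\|+\sqrt{J_y}\le3\sqrt\beta\Lambda v\|f\|$. Pairing this preimage with $T^*f$ gives $\|f\|\le3\sqrt\beta\Lambda v\|T^*f\|$. That is,

$$
\mathcal W\succeq\lambda_-I,\qquad\lambda_-:=(9\beta\Lambda^2v^2)^{-1}.
$$

The optimal cost is the least squared norm of a preimage of $Ex_0$ under $T$. Therefore

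$$
P=E^*\mathcal W^{-1}E. \tag{S5}
$$

### Polynomial Approximation

Let $\eta=\sqrt{\lambda_-/\lambda_+}$. Then $10\theta\le\eta$ and $\lambda_-\le\lambda_+/2$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define $q(t)=\sum_{r<k}q_rt^r$ by

$$
1-t\,q(t)=\mathsf T_k\Big(\frac{\lambda_++\lambda_--2t}{\lambda_+-\lambda_-}\Big)\Big/\mathsf T_k\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big).
$$

The denominator is at least $\frac12\big(\frac{1+\eta}{1-\eta}\big)^k\ge\frac12e^{2k\eta}$. Hence

$$
|1/t-q(t)|\le2e^{-2k\eta}/\lambda_-\qquad\text{on }[\lambda_-,\lambda_+].
$$

All roots of $1-tq(t)$ are positive, so its coefficients alternate in sign. Evaluating it at $t=-\lambda_+$ gives

$$
\sum_r|q_r|\lambda_+^{r+1}\le\mathsf T_k(7)\le14^k. \tag{S6}
$$

Put $K^{(k)}=-R^{-1}B^TE^*q(\mathcal W)E$. By Eqs. S3, S5, and S6,

$$
\|K-K^{(k)}\|\le ce^{-2k\eta},\qquad\|K^{(k)}\|_*\le c\,14^k .
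$$

Take $k=\lceil(\ln L)/6\rceil$, so that $14^k\le14L^{0.44}$. Applying Lemma 2 to $K^{(k)}$ gives a feedback $K'$ with the required locality and

$$
\|K'-K\|\le c\,(L^{-\eta/3}+L^{-0.06})\le cL^{-\theta/2}. \tag{S7}
$$

Here we used $\theta\le\eta/10\le1/10$. Lemma 1(i) completes the proof. ∎

## S4. Networks without Near-Optimal Local Feedback

*Proof of Proposition 1.* Put $Y=(C^2+I)^{1/2}$. Then $P=C+Y$, $K=-P$, and the optimal closed-loop matrix is $-Y$. In the Hadamard case $Y=\sqrt2I$, so $\|P\|\le1+\sqrt2$. In the all-ones case $Y=I+(\sqrt{N+1}-1)S/N$.

In both cases, every off-diagonal entry of $K$ has modulus at least $N^{-1/2}$. The Frobenius norms satisfy $\|C\|_F=\sqrt N$, $\|Y\|_F=\sqrt{2N}$, and $\|P\|_F\le3\sqrt N$.

If $L\le N/8$, at least $N^2/2$ off-diagonal entries of $K'$ vanish. Thus $D=\|\Delta\|_F/\sqrt N\ge1/\sqrt2$. If the loss $\varepsilon$ is finite, take the trace of Eq. S1 and use $\|X\|_F\le\varepsilon\|P\|_F$ to get

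$$
D^2\le6\varepsilon(\sqrt2+D)\le18\varepsilon D .
$$

Hence $\varepsilon\ge1/30$. ∎

## S5. Proof of Theorem 2(a)

### The Modal Gain

The stabilizing solution of the single-node Riccati equation extends holomorphically to a complex neighborhood of $[-1,1]$. This follows from the implicit function theorem, since the derivative of the equation is the Lyapunov operator of a Hurwitz matrix. The graph of the solution over $[-1,1]$ is defined by polynomial equations and positive definiteness, so it is semialgebraic. Thus each entry of $\kappa$ is an algebraic function holomorphic near $[-1,1]$. In particular, $\theta_*>0$.

Write $\mathcal L=w(I-M)$. The matrix $M$ is symmetric and stochastic. Diagonalizing it gives $K=\kappa(M)$, meaning that the $(a,b)$ entries of the blocks $K_{ij}$ form the matrix $\kappa_{ab}(M)$. It also shows that $\|C\|$ and $\|P\|$ are bounded uniformly over all the networks considered. The constants in Lemma 1 are therefore uniform.

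### Upper Bound

For any matrix polynomial $g$,

$$
\|K-g(M)\|\le\max_{[-1,1]}\|\kappa-g\|,\qquad\Big\|\sum_{r\ge1}M^r\otimes g_r\Big\|_{\rm s}\le\sqrt n\sum_{r\ge1}\|g_r\| .
$$

Apply Lemma 2 to this sum, and add $I\otimes g_0$, which uses no links. A nearly minimizing $g$ gives a strictly $L$-local $K'$ with $\|K'-K\|\le c\,\Phi(L)$. By the Weierstrass theorem, $\Phi(L)\to0$. Lemma 1(i) then gives the upper bound for large $L$.

### Lower Bound

Take the $d$-dimensional hypercube with edge weights $w/d$. Then $N=2^d$, and $M$ is the transition matrix of the simple random walk. Using the Hamming distance, define

$$
(\Pi_z)_{ij}=N^{-1}z^{\operatorname{dist}(i,j)},\qquad\text{so that}\qquad\Pi_z=\left[\frac12\begin{pmatrix}1&z\\z&1\end{pmatrix}\right]^{\otimes d}.
$$

The Walsh characters diagonalize both $M$ and $\Pi_z$. A character of degree $r$ has eigenvalues $1-2r/d$ and $(\frac{1+z}2)^{d-r}(\frac{1-z}2)^r$, respectively. For $z\in[-1,1]$, the matrix $\Pi_z$ is therefore positive semidefinite with trace one. Moreover, for continuous $f$,

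$$
\operatorname{tr}\big(f(M)\Pi_z\big)=\sum_{r=0}^d\binom dr\Big(\frac{1+z}2\Big)^{d-r}\Big(\frac{1-z}2\Big)^rf\Big(1-\frac{2r}d\Big)\longrightarrow f(z) \tag{S8}
$$

as $d\to\infty$. The convergence is uniform on $[-1,1]$, since the sum is a Bernstein polynomial.

Let $K'$ be $L$-local with loss $\varepsilon\le1$. By Lemma 1(ii), $\delta:=\|K'-K\|\le c\sqrt\varepsilon$. Fix an entry $(a,b)$, and set

$$
f=\kappa_{ab}-\kappa_{ab}(0),\qquad S=\big((K'_{ij})_{ab}\big)_{i,j}-\kappa_{ab}(0)I .
$$

Then $\|S-f(M)\|\le\delta$, and $S$ has at most $3LN$ nonzero entries. Below, $o(1)$ refers to $d\to\infty$ and does not depend on $K'$.

Applying Eq. S8 to $f^2$ at $z=0$ gives

$$
N^{-1}\|f(M)\|_F^2\to f(0)^2=0. \tag{S9}
$$

Hence $N^{-1/2}\|S\|_F\le\delta+o(1)$. By the Cauchy–Schwarz inequality,

$$
N^{-1}\sum_{i,j}|S_{ij}|\le\sqrt{3L}\,(\delta+o(1)). \tag{S10}
$$

Now consider the polynomial $p_{ab}(z)=\operatorname{tr}(S\Pi_z)$. The sum of the absolute values of its coefficients is bounded by Eq. S10. For $z\in[-1,1]$, the matrix $\Pi_z$ has trace norm one, so Eq. S8 gives

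$$
|p_{ab}(z)-f(z)|\le\delta+o(1).
$$

Using $g=\kappa(0)+(p_{ab})_{a,b}$ in the definition of $\Phi$, we obtain

$$
\Phi(L)\le n^2(1+\sqrt3)(\delta+o(1)).
$$

Since $\kappa$ is not constant, $\Phi(L)>0$. For large $d$ it follows that $\varepsilon\ge\Phi(L)^2/c$. The same bound holds when $\varepsilon>1$, because $\Phi$ is bounded. ∎

### Failure of Truncation

By vertex transitivity, all rows of $f(M)$ have the same norm. Equation S9 thus shows that the blocks of $K-I\otimes\kappa(0)$ tend to zero uniformly as $d\to\infty$. Suppose that $K'$ keeps the diagonal blocks of $K$ and a strictly $L$-local set of its other blocks, with $L$ fixed. Then $\|K'-I\otimes\kappa(0)\|\to0$, and so

$$
\|K'-K\|\to\max_{[-1,1]}\|\kappa-\kappa(0)\|>0 .
$$

By Lemma 1(ii), the loss is eventually bounded below by a positive constant independent of $L$.

## S6. Proof of Theorem 2(b)

By part (a), it suffices to show that $\Phi(L)=L^{-\theta_*/2+o(1)}$. We use the coordinate $z=\tanh(\pi t/4)$. It maps the strip $|\operatorname{Im}t|<1$ bijectively onto the unit disk, and the strip $|\operatorname{Im}t|<\vartheta$ onto $\Omega_\vartheta$. In this section, $T=\frac12\ln L$.

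### Holomorphy Implies Approximation

Fix $0<\vartheta<\theta_*$. The function $\kappa$ is holomorphic on $\Omega_{\theta_*}$ and near $[-1,1]$, and hence near the closure of $\Omega_\vartheta$. For some $\rho>1$, the function $f(t)=\kappa(\rho\tanh(\pi t/4))$ is therefore bounded and holomorphic on $|\operatorname{Im}t|\le\vartheta$. Define the entire function

$$
h(t)=\int_{\mathbb R}f(s)\,e^{-(s-t)^2}\,\frac{\sin T(s-t)}{\pi(s-t)}\,ds,
$$

and set

$$
I_\pm(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Im}s=\pm\vartheta}f(s)\,\frac{e^{\pm\mathrm iT(s-t)-(s-t)^2}}{s-t}\,ds .
$$

For nonreal $t$, split the sine into two exponentials and shift the contours to $\operatorname{Im}s=\pm\vartheta$. The residue theorem gives

$$
h=f+I_+-I_-\quad\text{if }|\operatorname{Im}t|<\vartheta,\qquad h=I_+-I_-\quad\text{if }|\operatorname{Im}t|>\vartheta .
$$

The first identity extends to real $t$ by continuity. It follows that $\|h-f\|\le ce^{-\vartheta T}$ on $\mathbb R$, and that $\|h\|\le ce^{(1-\vartheta)T}$ on the lines $|\operatorname{Im}t|=1$. Since $h$ is bounded between these lines, the second estimate holds throughout the strip.

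Define $g$ on $|z|<\rho$ by $g(\rho\tanh(\pi t/4))=h(t)$. Its Taylor coefficients are real, and Cauchy's estimate gives $\|g_r\|\le ce^{(1-\vartheta)T}\rho^{-r}$. Using long Taylor truncations of $g$, we obtain

$$
\Phi(L)\le c\big(e^{-\vartheta T}+L^{-1/2}e^{(1-\vartheta)T}\big)\le cL^{-\vartheta/2}.
$$

### Approximation Implies Holomorphy

Suppose that $\Phi(L)\le L^{-\vartheta/2}$ for some $\vartheta>\theta_*$ and an unbounded sequence of values of $L$. Along this sequence, there are polynomials $g$ with

$$
\max_{[-1,1]}\|g-\kappa\|\le2e^{-\vartheta T},\qquad\sum_{r\ge1}\|g_r\|\le2e^{(1-\vartheta)T}.
$$

If $\vartheta>1$, these inequalities force $\kappa$ to be constant, contrary to assumption. We may thus assume $\vartheta\le1$, and then $\|g\|\le ce^{(1-\vartheta)T}$ on the unit disk.

Let $f$ now denote a nonzero entry of $\kappa$, and let $g_T$ be the corresponding entry of $g$. View both as functions of $t$. Since $f$ is algebraic in $z$, the field $\mathbb C(z,f)$ is finite dimensional over $\mathbb C(z)$ and closed under $\partial_t=\frac\pi4(1-z^2)\partial_z$. Hence $\mathcal Df=0$ for some operator

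$$
\mathcal D=\sum_{r=0}^mp_r(z)\,\partial_t^r
$$

with polynomial coefficients, $m\ge1$, and $p_m\ne0$. The coefficients are bounded on $|\operatorname{Im}t|<1$.

The function $f$ is bounded and holomorphic on some strip $|\operatorname{Im}t|\le y_0<1$. On this strip, the three-lines theorem gives

$$
|g_T-f|\le c\exp\big(-\vartheta T+T|\operatorname{Im}t|/y_0\big).
$$

In particular, $|g_T-f|\le ce^{-\vartheta T}$ on $|\operatorname{Im}t|\le1/T$ for large $T$. Cauchy's estimates on disks of radius $1/T$ show that the derivatives of $g_T$ converge to those of $f$ on $\mathbb R$. They also give

$$
|\mathcal Dg_T|\le cT^me^{-\vartheta T}\ \text{ on }\mathbb R,\qquad|\mathcal Dg_T|\le cT^me^{(1-\vartheta)T}\ \text{ on }|\operatorname{Im}t|\le1-1/T .
$$

A second application of the three-lines theorem yields

$$
|\mathcal Dg_T(t)|\le cT^m\exp\Big(T\Big(\frac{|\operatorname{Im}t|}{1-1/T}-\vartheta\Big)\Big).
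$$

Thus $\mathcal Dg_T\to0$ locally uniformly on $U=\{|\operatorname{Im}t|<\vartheta\}$.

The leading coefficient $p_m(z(t))$ has finitely many zeros in $U$, and their complement $U'$ is connected. Fix a real base point in $U'$. As $T,T'\to\infty$, the difference $g_T-g_{T'}$ solves a fixed linear differential equation whose forcing term and initial data tend to zero. Gronwall's inequality along paths in $U'$ shows that $g_T$ converges locally uniformly on $U'$. The maximum principle on small circles around the omitted zeros extends the convergence to $U$.

The limit is a holomorphic extension of $f$ to $U$. As this holds for every entry, $\kappa$ extends to $\Omega_\vartheta$, contradicting $\vartheta>\theta_*$. ∎

## S7. Proof of Corollary 1

Let $\tau=\Lambda/4\ge1$ and $0<\gamma\le\tau^2$. Take $w=1$, so that $M=I-\mathcal L$. Give each node three state variables and two inputs, with unit costs and dynamics

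$$
\dot x=\gamma My+\tau^{-1}y',\qquad\dot y=u,\qquad\dot y'=u' .
$$

This system has the form of Eq. 4, and $C^-=0$.

For the mode $z$, put $m=\sqrt{\gamma^2z^2+\tau^{-2}}$. Rotate $(y,y')$ and $(u,u')$ so that the first axis points along $(\gamma z,\tau^{-1})/m$. The mode splits into a single integrator, with Riccati solution $1$, and a double integrator with coupling $m>0$. The latter has Riccati solution

$$
\begin{pmatrix}\sqrt{1+2m}/m&1\\1&\sqrt{1+2m}\end{pmatrix}.
$$

Its trace is $(1+1/m)\sqrt{1+2m}$, and $1/\tau\le m\le\sqrt2\,\tau^2$. The trace is at most $2\sqrt3\,\tau$ when $m\le1$, and at most $2(1+2\sqrt2)^{1/2}\tau$ when $m\ge1$. Hence $\|P\|\le4\tau=\Lambda$ on every network in the class.

The modal gain from $x$ to $u'$ is $-1/(\tau m)$. It has branch points at $z=\pm\mathrm i/(\gamma\tau)$, so

$$
\theta_*\le\frac4\pi\arctan\frac1{\gamma\tau}\le\frac4{\pi\gamma\tau}.
$$

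For $\gamma=\tau^2$, this is less than $82\Lambda^{-3}$. For $\gamma=1$, condition (D) holds with $\mu=2$, and the bound is less than $6\Lambda^{-1}$. Theorem 2(b) gives both assertions. ∎

## S8. Proof of Theorem 3

### Walk Rules

A *walk rule of weight $\omega$* for an operator $T$ starts at a point $p$ and either dies or returns a point $p'$ and a sign $\varsigma$. Points are scalar coordinates or (time, coordinate) pairs. We require that

$$
Tf(p)=\omega\,\mathbb E[\varsigma f(p')]
$$

and that the unsigned operator $f\mapsto\mathbb E f(p')$ be an $L^1$ contraction. Death contributes zero to both expectations.

Running rules in succession represents a product, and the weights multiply. Choosing among rules in proportion to their weights represents a sum, and the weights add. Extra killing raises a weight to any larger value. A matrix $S$ with $\|S\|_{\rm s}\le\omega$ has a rule of weight $\omega$: move from $a$ to $b$ with probability $|S_{ab}|/\omega$, and record the sign of $S_{ab}$. We use this rule for the block diagonal factors.

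Recall that $A=C-(\mu+1)I$ and $V=(\mu+1)I$. Consider the continuous-time chain that jumps from $a$ to $b\ne a$ at rate $|C_{ab}|$, multiplies its sign by $\operatorname{sgn}(C_{ab})$, and dies at rate

$$
\mu-C_{aa}-\sum_{b\ne a}|C_{ab}|\ge0 .
$$

Its signed generator is $C-\mu I$. Its unsigned semigroup contracts $\ell^1$ by the column condition in (D). Running it for time $t$ is therefore a rule of weight $e^{-t}$ for $e^{tA}$. Replacing $C$ by $C^T$ gives the transposed chain.

With $\tau$ a fresh exponential random variable of mean one, the following rules have weight $1$:

- For $E^*$, run the transposed chain for time $\tau$ and set the time coordinate to $\tau$.
- For $\mathcal G^*$, run the transposed chain for time $\tau$ and replace the time coordinate $t$ by $t+\tau$.
- For $\mathcal G$, die if $\tau>t$. Otherwise, run the chain for time $\tau$ and replace $t$ by $t-\tau$.
- For $E$, survive with probability $e^{-t}$ and then run the chain for time $t$.

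By Eq. S4, the operator $\mathcal W$ has a rule of weight $(1+v)^2\sqrt n\beta+\sqrt n\beta^3$, which we raise to $\lambda_+$. Step 3 of Algorithm 1 is then a rule of weight $\Gamma$ for $K^{(k)}$, and Eq. S6 gives $\Gamma\le c\,14^k$.

Each walk contains at most $2k$ runs of a chain. Each run has expected duration at most one and jump rate at most $w$. The expected number of steps is thus $O((1+w)k)$.

### Concentration

The matrix Bernstein inequality [18, Theorem 1.6] concerns independent centered $d_1\times d_2$ random matrices $Z_e$ with $\|Z_e\|\le\varrho$. If both $\|\sum_e\mathbb EZ_eZ_e^T\|$ and $\|\sum_e\mathbb EZ_e^TZ_e\|$ are at most $\nu$, then

$$
\Pr\Big(\Big\|\sum_eZ_e\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\nu+\varrho t/3}\Big).
$$

Each walk contributes either zero or a matrix $\pm(\Gamma/s)\mathbf e_a\mathbf e_b^T$, and $\mathbb EK'=K^{(k)}$. After centering, we can take $\varrho=2\Gamma/s$. We can also take $\nu=\Gamma^2/s$, because the matrix of endpoint probabilities has row sums at most one and, by the $L^1$ contraction property, column sums at most one. Therefore

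$$
\Pr\big(\|K'-K^{(k)}\|\ge\Gamma/\sqrt L\big)\le2nN\,e^{-3s/(10L)}\le1/N .
$$

Outside this event, Eq. S7 holds, and Lemma 1(i) gives stability and the loss bound. Each driver has at most $n$ inputs and each walk adds at most one entry, so each driver measures at most $ns$ nodes. ∎
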